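\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Capacity of the Discrete Two-Hop Half-Duplex Relay Channel:
A Short Proof by Dithering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zlatanov, Jamali, Ng, and Schober expressed the capacity of the two-hop
half-duplex (HD) relay channel as a maximization over the fraction of time in
which the relay transmits. Their theorem concerns memoryless channels that have
finite alphabets and are degraded, as is the case when the two links have
independent noise. We give a short proof of this theorem. A dither added to each
relay symbol makes the listening pattern independent of the data being
forwarded, at no cost in rate. The HD channel then becomes a cascade of two
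ordinary memoryless channels, and any two good point-to-point codes for these
channels can be used unchanged. The source does not track the relay's schedule,
listening slots are not counted, and no random codebook or typicality decoder is
analyzed. The converse is the usual cut-set calculation. We include it, together
with a proof of the point-to-point coding theorem, so that no coding theorem is
assumed.
\end{abstract}

\section{Introduction}

In a two-hop relay channel, a source reaches its destination only through a
relay. If the relay can listen while it transmits, without self-interference,
then the capacity is easy to achieve: each link uses its own code, and the relay
forwards one block while receiving the next. A half-duplex (HD) relay hears the
source only while it is silent. This couples the links, because the codeword
sent over the second link decides which symbols are lost on the first.

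Kramer \cite{kramer04} showed that a schedule fixed in advance is in general
suboptimal, since the pattern of silences can carry information. He also modeled
HD relaying as a memoryless relay channel. The theorem of Cover and El Gamal on
degraded relay channels \cite{cover79} then gives
\begin{equation}\label{eq:ceg}
C=\max_{p(x_1,x_2)}\min\{I(X_1;Y_1|X_2),\,I(X_2;Y_2)\},
\end{equation}
see also \cite{kramer07}. Here $X_1,X_2$ are sent by the source and the relay,
and $Y_1,Y_2$ are received by the relay and the destination. Zlatanov, Jamali,
Ng, and Schober \cite[Theorem~1]{zlatanov} reduced \eqref{eq:ceg} to a
maximization over the relay's transmission probability and identified the
maximizer.

We know of two kinds of achievability proof for noisy links. In
\cite{zlatanov}, the source predicts the relay's codeword and places its own
symbols in the silent slots. The number of these slots is random, which leads to
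truncated codebooks and a typicality analysis in two cases. The other route is
to specialize a general relaying bound. The shortest version known to us uses
the multihop lower bound \cite[Ch.~16]{elgamal}, which is proved with new random
codebooks in every block, joint typicality decoding, and the packing lemma. Both
routes repeat the proof of the channel coding theorem inside the network. They
do not simply apply that theorem to each link, because under a given relay code
the source does not see a memoryless channel.

In this paper, we remove this obstacle at the level of a single channel use. The
relay adds a uniform dither to its code symbol and maps the sum to its input
alphabet. Whatever it is forwarding, its inputs are then independent and
identically distributed (i.i.d.). Thus, the source sees a memoryless channel
with erasures, while the destination, which knows the dither, loses no
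information. Two one-line identities (Lemma~\ref{lem:dither}) now replace the
network random coding argument, and what remains is the easy full-duplex case.
The simplification lies in this part of the proof. Our converse is the standard
cut-set argument \cite{cover79}, written directly for the HD channel, and our
optimization of the transmission probability essentially follows
\cite{zlatanov}.

The ingredients are not new. For noise-free cascades, Lutz, Hausl, and K\"otter
\cite{lutz09} constructed capacity-achieving timing codes. Closest to our
approach, Lutz, Kramer, and Hausl \cite{lutz10} let the source of a noise-free
cascade treat the relay's transmissions as erasures. A random shift followed by
a many-to-one map is Gallager's device for shaping a channel input
\cite[Sec.~6.2]{gallager}. Absorbing such a shift into the channel is a known
way to symmetrize it \cite{hou,bennatan}, and dithers are used to build network
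codes from point-to-point codes in \cite{ghaddar}. What we add is the
observation that this device decouples the two hops of a noisy HD relay channel
exactly.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states and
proves the theorem, Section~\ref{sec:example} illustrates it for binary links,
and Section~\ref{sec:conc} closes the paper. The Appendix recalls a proof of the
point-to-point coding theorem.

\section{System Model}\label{sec:model}

\subsection{Channel Model}

The channel has finite alphabets
$\mathcal X_1,\mathcal X_2,\mathcal Y_1,\mathcal Y_2$ and transition
probabilities $p(y_1,y_2|x_1,x_2)$. In a code of length $n$, the message $W$ is
uniform on a set of size $M$. The source input $X_1^n$ is a function of $W$, the
relay input $X_{2i}$ is a function of $Y_1^{i-1}$, and the estimate $\hat W$ is
a function of $Y_2^n$. The channel is memoryless: given the message, the past,
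and the current inputs, $(Y_{1i},Y_{2i})$ has law
$p(\cdot,\cdot|X_{1i},X_{2i})$.

A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, some code
has $M\ge 2^{nR}$ and $P_e=\Pr\{\hat W\ne W\}\le\epsilon$. The capacity $C$ is
the supremum of the achievable rates. Logarithms are to base two.

\subsection{Modelling of the HD Constraint and the Two Hops}

The alphabet $\mathcal X_2$ consists of the symbol $0$, which stands for
silence, and at least one other symbol. As in \cite{zlatanov}, the channel has
the following properties.
\begin{itemize}
\item[(A1)] \emph{HD constraint:} $Y_1=0$ whenever $X_2\ne0$.
\item[(A2)] \emph{No direct link:} $p(y_2|x_1,x_2)=p(y_2|x_2)$.
\item[(A3)] \emph{Degradedness:}
$p(y_1,y_2|x_1,x_2)=p(y_1|x_1,x_2)\,p(y_2|y_1,x_2)$.
\end{itemize}
In particular, (A2) and (A3) hold if the links have independent noise, i.e., if
the transition probabilities factor as
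$p(y_1|x_1,x_2)p(y_2|x_2)$.\footnote{Property (A3) is invoked in the converse of
\cite{zlatanov} and cannot be omitted. Take binary inputs and a fair noise bit
$B$, with $Y_1=X_1\oplus B$ during silence and $Y_2=(X_2,B)$. Then
\eqref{eq:cap} below gives zero, but forwarding $Y_1$ in every second slot
achieves rate $1/2$.}

\subsection{Mutual Information and Point-to-Point Coding}

The capacity of the first link when the relay listens is
\begin{equation}
C_1=\max_{p(x_1|x_2=0)}I(X_1;Y_1|X_2=0).
\end{equation}
For a probability mass function (PMF) $\pi$ on $\mathcal X_2$, let $J(\pi)$ be
the value of $I(X_2;Y_2)$ when $X_2\sim\pi$. Every such PMF has the form
$\pi=(1-u)\delta+u\,p_V$, where $\delta$ is the point mass at $0$, $p_V$ is a
PMF on the non-zero symbols, and $u\in[0,1]$ is the transmission probability,
called $P_U$ in \cite{zlatanov}. Put
\begin{equation}\label{eq:fg}
f(u)=(1-u)C_1,\qquad g(u)=\max_{p_V}J\big((1-u)\delta+u\,p_V\big).
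\end{equation}
Clearly $g\ge0$ and $g(0)=0$. The function $g$ is continuous, being the maximum
of a jointly continuous function over a fixed compact set. It is also concave,
because $J$ is concave and the constraint $\pi(0)=1-u$ is linear.

The only coding theorem we use is Shannon's theorem for a discrete memoryless
channel (DMC), without input constraints \cite[Ch.~7]{thomas}.

\begin{lemma}[Shannon]\label{lem:shannon}
Suppose that a DMC has mutual information larger than $R>0$ for some input PMF,
and let $0<\epsilon<1$. Then, for all large $k$, there is a code of length $k$
with $\lceil2^{kR}\rceil$ messages, each of which is decoded incorrectly with
probability at most $\epsilon$.
\end{lemma}
\begin{IEEEproof}
A proof is recalled in the Appendix.
\end{IEEEproof}

\section{Capacity Expression and Dithered Coding Scheme}\label{sec:main}

\subsection{Capacity Expression}

The following is \cite[Theorem~1]{zlatanov} in the notation \eqref{eq:fg}. We
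have made explicit the case in which $g$ has no stationary point.

\begin{theorem}\label{thm}
A memoryless relay channel with finite alphabets that satisfies (A1)--(A3) has
capacity
\begin{equation}\label{eq:cap}
C=\max_{0\le u\le1}\min\{f(u),\,g(u)\}.
\end{equation}
Let $u'$ be the smallest solution of $f(u)=g(u)$ in $[0,1]$. Let $u''$ be a
solution of $dg/du=0$ in $(0,1)$, with $u''=1$ if there is none. Then the
maximum is attained at $u^*=\min\{u',u''\}$. If $u^*=u'$, then
$C=f(u')=g(u')$. If $u^*=u''$, then $C=g(u'')=\max_\pi J(\pi)$, the capacity of
the second link.
\end{theorem}

\begin{IEEEproof}
Denote the right-hand side of \eqref{eq:cap} by $\bar C$. Here we prove
$C\le\bar C$ and locate the maximum. The inequality $C\ge\bar C$ is proved in
Section~\ref{sec:scheme}.

\textit{Converse:} Given a code, let $u_i=\Pr\{X_{2i}\ne0\}$,
$u=\frac1n\sum_iu_i$, and $Z_i=(Y_{1i},Y_{2i})$. Conditioned on a value of
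$Z^{i-1}$, the input $X_{2i}$ is a constant, and $W\to X_{1i}\to Y_{1i}\to Z_i$
is a Markov chain by (A3). The mutual information across its middle step is at
most $C_1$ if $X_{2i}=0$, and is zero otherwise by (A1). Hence,
\begin{equation}\label{eq:cut1}
I(W;Y_2^n)\le\sum_{i=1}^nI(W;Z_i|Z^{i-1})\le\sum_{i=1}^n(1-u_i)C_1=nf(u).
\end{equation}
For the second link,
\begin{align}
I(W;Y_2^n)&\le\sum_{i=1}^n\big[H(Y_{2i})-H(Y_{2i}|W,Y_2^{i-1},X_{2i})\big]
\nonumber\\
&\stackrel{(a)}{=}\sum_{i=1}^nI(X_{2i};Y_{2i})\le\sum_{i=1}^ng(u_i)
\stackrel{(b)}{\le}ng(u),\label{eq:cut2}
\end{align}
where $(a)$ uses (A2) and $(b)$ uses concavity. By Fano's inequality,
$(1-P_e)\log M\le1+I(W;Y_2^n)\le1+n\bar C$. Thus $C\le\bar C$.

\textit{Optimal transmission probability:} Since $g(0)\le f(0)$ and
$g(1)\ge f(1)$, continuity shows that $u'$ exists and that $g\le f$ on $[0,u']$.
The point $u''$ maximizes $g$, because $g$ is concave, is differentiable on
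$(0,1)$,\footnote{Fix $u_0\in(0,1)$ and a $p_V$ that is optimal at $u_0$. The
function $h(u)=J((1-u)\delta+up_V)$ is smooth on $(0,1)$, since each output
probability is affine in $u$ and is either positive throughout $(0,1)$ or
identically zero. As $h\le g$ with equality at $u_0$, the one-sided derivatives
satisfy $g'_-(u_0)\le h'(u_0)\le g'_+(u_0)$. Concavity gives
$g'_+(u_0)\le g'_-(u_0)$, so they are equal.} and satisfies $g(0)\le g(1)$.

If $u''\le u'$, then $\min\{f,g\}$ takes the value
$g(u'')=\max_\pi J(\pi)$ at $u''$, and it can never exceed this value. If
$u'\le u''$, then $g$ is non-decreasing on $[0,u']$ and $f$ is non-increasing on
$[u',1]$. Therefore $\min\{f,g\}\le f(u')=g(u')$ everywhere, with equality at
$u'$.
\end{IEEEproof}

\subsection{Capacity Achieving Coding Scheme}\label{sec:scheme}

Let $\pi$ be a PMF on $\mathcal X_2$ whose values are rational with common
denominator $q$. Choose a map $\phi:\mathbb Z_q\to\mathcal X_2$ that takes each
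value $x_2$ exactly $q\pi(x_2)$ times. The relay no longer chooses $X_2$
directly. It chooses a symbol $T\in\mathbb Z_q$ and sends
\begin{equation}\label{eq:dither}
X_2=\phi(T+S),
\end{equation}
where addition is modulo $q$. The dither $S$ is uniform on $\mathbb Z_q$,
independent of $(X_1,T)$, and known to the relay and the destination. We regard
$(X_2,Y_1)$ as the relay's observation and $(S,Y_2)$ as the destination's. The
shared randomness will be removed at the end.

\begin{lemma}\label{lem:dither}
Given $(X_1,T)=(x_1,t)$, the law of $(X_2,Y_1)$ depends only on $x_1$, and the
law of $(S,Y_2)$ depends only on $t$. The resulting DMCs $G_1$ and $G_2$ have
mutual informations $\pi(0)C_1$ and $J(\pi)$, respectively, for suitable input
PMFs.
\end{lemma}

\begin{IEEEproof}
For every $t$, the sum $t+S$ is uniform, so $\phi(t+S)\sim\pi$. Together with
(A2), this shows that the two laws are
\begin{equation}
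G_1(x_2,y_1|x_1)=\pi(x_2)\,p(y_1|x_1,x_2),\qquad
G_2(s,y_2|t)=\tfrac1q\,p\big(y_2|\phi(t+s)\big).
\end{equation}
For $G_1$, let $X_1$ have a PMF that attains $C_1$. Since $X_2$ is independent
of $X_1$, (A1) gives
\begin{equation}
I(X_1;X_2,Y_1)=I(X_1;Y_1|X_2)=\pi(0)C_1.
\end{equation}
For $G_2$, let $T$ be uniform. Then $S$ is independent of $T+S$, and hence of
$Y_2$. Therefore,
\begin{equation}
I(T;S,Y_2)=H(Y_2|S)-H(Y_2|S,T)=H(Y_2)-H(Y_2|X_2)=J(\pi).
\end{equation}
\end{IEEEproof}

The relay can thus receive over $G_1$ and transmit over $G_2$ in the same
channel use. It remains to forward blocks as a full-duplex relay would.

\textit{Rates:} If $\bar C=0$, there is nothing to prove. Otherwise, let
$0<R<\bar C$. By the definition of $\bar C$, some $\pi$ satisfies
$R<\min\{\pi(0)C_1,J(\pi)\}$. By continuity, we may take $\pi$ rational.

\textit{Codebooks:} Fix an integer $N\ge1$ and $0<\epsilon<1$. For large $k$,
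Lemmas~\ref{lem:shannon} and~\ref{lem:dither} provide a code for $G_1$ and a
code for $G_2$, each with length $k$, with $\lceil2^{kR}\rceil$ messages, and
with error probability at most $\epsilon$ for every message.

\textit{Encoding, Transmission, and Decoding:} We send $W=(w(1),\dots,w(N))$ in
$N+1$ blocks of $k$ channel uses. In every channel use, the relay applies
\eqref{eq:dither} with a new independent dither. In block $b\le N$, the source
sends $w(b)$ with the first code, and the relay decodes it. In block $b+1$, the
relay encodes its estimate with the second code to obtain its symbols $T$, and
the destination decodes it. The relay uses $T=0$ throughout block $1$, and the
source sends a fixed word in block $N+1$.

\textit{Probability of Error:} Consider any block, and condition on $W$ and on
all earlier blocks. The words $x_1^k$ and $t^k$ of this block are then fixed,
while its dithers are still i.i.d.\ and uniform. By Lemma~\ref{lem:dither}, the
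relay's and the destination's observations have the laws $G_1^k(\cdot|x_1^k)$
and $G_2^k(\cdot|t^k)$. So each of the $2N$ decoding steps fails to recover the
index sent over its hop with probability at most $\epsilon$. If none fails, then
$\hat W=W$. Hence,
\begin{equation}\label{eq:error}
P_e\le2N\epsilon.
\end{equation}
This probability is an average over the dither sequence, so some fixed sequence
also satisfies \eqref{eq:error}. Building that sequence into the relay and the
destination gives a deterministic code in the sense of
Section~\ref{sec:model}.

For a large length $n$, take $k=\lfloor n/(N+1)\rfloor$ and ignore the leftover
channel uses. As $\epsilon$ is arbitrary, every rate below $NR/(N+1)$ is
achievable. Letting $N\to\infty$ and $R\to\bar C$ gives $C\ge\bar C$, which
completes the proof of Theorem~\ref{thm}.

\begin{remark}
The silences still carry information. For a given dither sequence, their
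positions depend on the relay's codeword, and the destination exploits this.
Averaged over the dither, the pattern is i.i.d.\ for every relay codeword, and
this is all that the first code needs. In particular, the argument does not
depend on whether the relay decoded the previous block correctly, or on how the
two codes were constructed.
\end{remark}

\section{Capacity Example}\label{sec:example}

Let the links be independent binary symmetric channels with crossover
probabilities $e_1$ and $e_2$, and let $H_b$ denote the binary entropy function.
Theorem~\ref{thm} gives the expression of \cite[Corollary~1]{zlatanov},
\begin{equation}
C=\max_{0\le u\le1}\min\big\{(1-u)(1-H_b(e_1)),\;
H_b(u+e_2-2ue_2)-H_b(e_2)\big\}.
\end{equation}
For $u=a/q$, the relay sends a one if $T+S\in\{0,\dots,a-1\}$ and listens
otherwise. The channel $G_1$ is then the first link followed by independent
erasures of probability $u$.

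For noise-free links, the choice $q=4$, $a=1$ achieves
$\min\{3/4,H_b(1/4)\}=0.75$ bits per channel use. The choice $q=22$, $a=5$
achieves $\min\{17/22,H_b(5/22)\}\approx0.77273$. For comparison, the capacity
is approximately $0.77291$ \cite{kramer07,zlatanov}, and a fixed schedule
achieves $0.5$.

\section{Conclusion}\label{sec:conc}

A dither at the relay turns the finite-alphabet two-hop HD relay channel into a
cascade of two DMCs. Achievability then follows from point-to-point coding and a
union bound, and for degraded channels the cut-set calculation shows that the
resulting rate is optimal. This proves all of \cite[Theorem~1]{zlatanov}. The
separate results of that paper on Gaussian links with power constraints have not
been treated here.

\appendix[Proof of Lemma~\ref{lem:shannon}]

We use Feinstein's greedy construction \cite{feinstein}. Let $G$ be the DMC, and
choose an input PMF and a number $\gamma$ such that $R<\gamma<I(X;Y)$. Let
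$(X^k,Y^k)$ consist of $k$ independent copies of $(X,Y)$, and let $Q$ be the law
of $Y^k$. For an input word $\mathbf x$, put
\[
A(\mathbf x)=\{\mathbf y:\;G^k(\mathbf y|\mathbf x)>2^{k\gamma}Q(\mathbf y)\}.
\]
Then $Q(A(\mathbf x))\le2^{-k\gamma}$. By the weak law of large numbers,
$\Pr\{Y^k\in A(X^k)\}\ge1-\epsilon/2$ for large $k$.

Start with $D=\emptyset$. As long as some $\mathbf x$ satisfies
$G^k(A(\mathbf x)\setminus D\,|\,\mathbf x)\ge1-\epsilon$, make it a codeword
with decoding set $A(\mathbf x)\setminus D$, and add this set to $D$. Since $D$
grows at each step, the process stops, say with $L$ codewords. At that point,
$G^k(A(\mathbf x)|\mathbf x)\le1-\epsilon+G^k(D|\mathbf x)$ for every
$\mathbf x$. Averaging over $X^k$ gives
\[
1-\epsilon/2\le1-\epsilon+Q(D)\le1-\epsilon+L\,2^{-k\gamma}.
\]
Hence $L\ge(\epsilon/2)2^{k\gamma}\ge\lceil2^{kR}\rceil$ for large $k$, and any
$\lceil2^{kR}\rceil$ of these codewords form the required code.

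\begin{thebibliography}{99}

\bibitem{kramer04}
G.~Kramer, ``Models and theory for relay channels with receive constraints,'' in
\emph{Proc. 42nd Allerton Conf. Commun., Control, Comput.}, 2004.

\bibitem{cover79}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp.~572--584, 1979.

\bibitem{kramer07}
G.~Kramer, ``Topics in multi-user information theory,'' \emph{Found. Trends
Commun. Inf. Theory}, vol.~4, no.~4--5, pp.~265--444, 2007.

\bibitem{zlatanov}
N.~Zlatanov, V.~Jamali, D.~W.~K. Ng, and R.~Schober, ``On the capacity of the
two-hop half-duplex relay channel,'' arXiv:1411.5299.

\bibitem{elgamal}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge
University Press, 2011.

\bibitem{lutz09}
T.~Lutz, C.~Hausl, and R.~K\"otter, ``Bits through deterministic relay cascades
with half-duplex constraint,'' arXiv:0906.1599.

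\bibitem{lutz10}
T.~Lutz, G.~Kramer, and C.~Hausl, ``Capacity for half-duplex line networks with
two sources,'' arXiv:1006.0871.

\bibitem{gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley,
1968.

\bibitem{hou}
J.~Hou, P.~H. Siegel, L.~B. Milstein, and H.~D. Pfister, ``Capacity-approaching
bandwidth-efficient coded modulation schemes based on low-density parity-check
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~9, 2003.

\bibitem{bennatan}
A.~Bennatan and D.~Burshtein, ``Design and analysis of nonbinary LDPC codes for
arbitrary discrete-memoryless channels,'' arXiv:cs/0511040.

\bibitem{ghaddar}
N.~Ghaddar, S.~Ganguly, L.~Wang, and Y.-H. Kim, ``A Lego-brick approach to
coding for network communication,'' arXiv:2211.07208.

\bibitem{thomas}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{feinstein}
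A.~Feinstein, ``A new basic theorem of information theory,'' \emph{Trans. IRE
Prof. Group Inf. Theory}, vol.~4, pp.~2--22, 1954.

\end{thebibliography}
\end{document}
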